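# A Short Proof of the Rate-Distortion Theorem for Membership Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalized membership tester stores $n$ keys from a universe of size $n/p$ and answers each query with a confidence score. The main theorem of [1] states that the optimal space per key is $\mathrm{KL}(\mu_1^*\|\mu_0^*)-\frac{p}{2\ln 2}\chi^2(\mu_1^*\|\mu_0^*)+o(p)$, where $\mu_1^*,\mu_0^*$ are the score distributions of least divergence that meet the error constraints. We give a short, self-contained proof. It evaluates all testers against one bounded function of the score, and needs no method of types, no differentiation of mutual information, and no envelope theorem.

The proof allows arbitrary scores in $[0,1]$. It covers all real-valued error metrics as well as cross-entropy. For other metrics that take infinite values, it omits at most one value of the key error rate, and we show that the statement can be false at that value.

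## 1 Introduction

A Bloom filter [3] saves memory by occasionally accepting an element that it never stored. A language model that memorizes isolated facts faces a similar trade-off, although its answers are confidence scores judged by cross-entropy. The manuscript [1] treats both as *generalized membership testers*. It derives space bounds for filters, and an account of hallucination, from a single theorem about these testers.

**Two limits.** The theorem first sends the number of keys $n$ to infinity, and then sends the key density $p$ to zero. For the first limit, [1] passes through an i.i.d. source, converts between random and fixed key counts, and builds a code by strong typicality. For the second, it differentiates mutual information twice and invokes an envelope theorem [12].

That envelope theorem requires a derivative that is continuous on the whole feasible set. Here the derivative at $p=0$ is a multiple of the $\chi^2$ divergence, which is infinite at some feasible points. The later treatment by Guo and Li [10] states the $\chi^2$ term only when $\mu_0^*$ has finite support and the tester's outputs are confined to that support. This suggests a question:

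*Does the full expansion, for unrestricted testers, have an elementary proof?*

### 1.1 Our contributions

We give such a proof.

**Theorem 1.1** (informal, see Theorem 3.1). *Suppose $(\mu_1^*,\mu_0^*)$ is the only pair of key and non-key score distributions that minimizes KL divergence under the error constraints. Then the optimal number of bits per key, as $n\to\infty$ at key density $p$, is*
$$\mathrm{KL}(\mu_1^*\|\mu_0^*)-\frac{1}{2\ln 2}\chi^2(\mu_1^*\|\mu_0^*)\cdot p+o(p).$$

**One test function replaces the sensitivity analysis.** A supporting line of a convex function of one variable extends the likelihood ratio $d\mu_1^*/d\mu_0^*$ to a bounded function $r$ on all of $[0,1]$. Two scalar inequalities then bound the cost of every tester in terms of the second moment of $r$. This bound, (6) below, holds for every $p$ and has no remainder term.

**Direct coding.** We work throughout with sets of exactly $n$ keys. The construction needs only the weak law of large numbers and a union bound, even for continuous scores and unbounded errors. The resulting tester is deterministic and meets the error rates on every key set, with no additive slack.

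**The range of validity.** The error metrics of [1] are defined to be real-valued, but its cross-entropy application uses the value $+\infty$. Our proof covers both. Section 4 accounts for all other infinite-valued metrics.

### 1.2 Related works

**Membership testing.** Space lower bounds for filters go back to Carter et al. [4] and, with false negatives, to Pagh and Rodler [13]. Hurley and Waldvogel [11] applied rate-distortion theory to filters. The closest works are [1] and [10], from which we take the model and the intermediate quantity $F_p$. A lower bound stated directly for fixed key size already appears in [10, Lemma 3.4].

**Information theory.** Our coding lemma is an instance of Shannon's rate-distortion argument [16], with the likelihood-ratio threshold found in Gallager [8]. Comparisons between KL and $\chi^2$ such as Lemma 2.3(b) are standard [15].

The exponential form of $r$ is familiar from information projections [6], and [1] uses it to solve its two examples. Items 1 and 2 of Lemma 3.3 say that $r$ is a growth-optimal e-variable in the sense of Grünwald, de Heide and Koolen [9]; see [14] for the general duality. We prove the case we need directly. Our contribution is to use this function to control the term of order $p$.

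## 2 Preliminaries and Technical Overview

We write $\mu(f)=\int f\,d\mu$, and $\delta_x$ for the point mass at $x$. Entropy $H$, binary entropy $h$, mutual information $I$ and relative entropy $D$ are measured in nats, and $\mathrm{KL}=D/\ln 2$. If $t=dP/dQ$, then
$$D(P\|Q)=Q(t\ln t),\qquad \chi^2(P\|Q)=Q\big((t-1)^2\big)=Q(t^2)-1.$$
Both divergences are infinite when $P$ has no density with respect to $Q$.

### 2.1 Testers and error metrics

**Definition 2.1** (Error metrics). *Error metrics are lower semi-continuous functions $d^K,d^N:[0,1]\to[0,\infty]$ that satisfy $d^K(1)=d^N(0)=0$ and are both finite at some point $c$.*

**Definition 2.2** (Tester and space function). *A tester consists of two possibly randomized algorithms. The first maps an $n$-element set $S\subset[u]$ to a bit string $W$. The second maps $W$ and a query $i\in[u]$ to a score $Y_i\in[0,1]$. The tester has error rates $(\varepsilon_K,\varepsilon_N)$ if, for every $S$, the inequalities*
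$$\frac1n\sum_{i\in S}d^K(Y_i)\le\varepsilon_K,\qquad \frac1{u-n}\sum_{i\notin S}d^N(Y_i)\le\varepsilon_N\tag{1}$$
*hold in expectation. We write $L(n,u,\varepsilon_K,\varepsilon_N)$ for the least worst-case length of $W$ among such testers.*

Our proof is valid whether or not the two algorithms share randomness.

Call a pair $(\mu_1,\mu_0)$ of distributions on $[0,1]$ *feasible* if $\mu_1(d^K)\le\varepsilon_K$ and $\mu_0(d^N)\le\varepsilon_N$. For $p\in(0,1)$, put $\bar\mu=p\mu_1+(1-p)\mu_0$ and define
$$F_p(\mu_1,\mu_0)=D(\mu_1\|\bar\mu)+\frac{1-p}{p}D(\mu_0\|\bar\mu),\qquad R(p)=\inf_{\text{feasible}}F_p .$$
Thus $pF_p=I(X;Y)\le h(p)$, where $X\sim\mathrm{Bern}(p)$ and $Y$ has law $\mu_X$ given $X$. Splitting the logarithm of each density gives the usual identity
$$pF_p=pD(\mu_1\|Q)+(1-p)D(\mu_0\|Q)-D(\bar\mu\|Q),\tag{2}$$
valid for any distribution $Q$ that makes the right-hand terms finite.

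### 2.2 Standard tools

Besides the basic rules for entropy [5], we use three textbook facts about distributions on $[0,1]$.

- Every sequence has a weakly convergent subsequence [2].
- If $\nu_j\to\nu$ weakly and $f$ is lower semi-continuous and bounded below, then $\nu(f)\le\liminf\nu_j(f)$. This is the portmanteau theorem [2].
- $D$ is jointly convex and jointly weakly lower semi-continuous [7, Lemma 1.4.3].

We also use two elementary inequalities.

**Lemma 2.3.** *Suppose $D(P\|Q)<\infty$, and let $t=dP/dQ$.*

*(a) If $r\ge0$ is bounded and $P(\ln r)>-\infty$, then $D(P\|Q)\ge P(\ln r)+1-Q(r)$. Equality forces $t=r$ $Q$-almost everywhere.*

*(b) If $t\le B$, then $D(P\|Q)\ge\chi^2(P\|Q)/(2B)$.*

*Proof.* The strictly convex function $t\ln t$ lies above its tangent at $r$, so $t\ln t\ge t\ln r+t-r$, with equality only at $t=r$. (We use $0\ln0=0$.) Its second derivative is at least $1/B$ on $(0,B]$, and $B\ge1$, so $t\ln t\ge t-1+(t-1)^2/(2B)$. Integrate each inequality against $Q$. ∎

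### 2.3 Overview of the proof

**Step 1: coding.** The optimal space per key tends to $R(p)$ nats (Section 3.1).

**Step 2: the test function.** The optimal likelihood ratio extends to a bounded function that constrains every feasible pair (Section 3.2).

**Step 3: matching bounds.** With this function, Lemma 2.3 gives upper and lower bounds on $R(p)$ that agree up to $o(p)$ (Section 3.3).

## 3 The Rate-Distortion Theorem

**Theorem 3.1.** *Fix error metrics and $\varepsilon_K,\varepsilon_N>0$. If $d^N$ takes the value $\infty$, assume that*
$$d^K(x_0)<\varepsilon_K\ \text{ and }\ d^N(x_0)<\infty\quad\text{for some }x_0\in[0,1].\tag{$*$}$$
*Suppose $(\mu_1^*,\mu_0^*)$ is the unique feasible pair minimizing $\mathrm{KL}(\mu_1\|\mu_0)$. Then both divergences below are finite, the limit exists for every rational $p\in(0,1)$, and as $p\to0$,*
$$\lim_{n\to\infty}\frac1nL(n,n/p,\varepsilon_K,\varepsilon_N)=\mathrm{KL}(\mu_1^*\|\mu_0^*)-\frac{1}{2\ln2}\chi^2(\mu_1^*\|\mu_0^*)\cdot p+o(p).$$
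*Here $n$ ranges over the integers for which $n/p$ is an integer.*

For real-valued metrics, $(*)$ holds automatically with $x_0=1$, so this contains [1, Theorem 3.1]. For cross-entropy, where $d^K(x)=-\ln x$ and $d^N(x)=-\ln(1-x)$, it holds with any $x_0\in(e^{-\varepsilon_K},1)$.

### 3.1 Coding at a fixed key size

**Lemma 3.2.** *For any error metrics, any $\varepsilon_K,\varepsilon_N>0$ and any rational $p\in(0,1)$,*
$$\lim_{n\to\infty}\frac1nL(n,n/p,\varepsilon_K,\varepsilon_N)=\frac{R(p)}{\ln 2}.$$

*Proof.* Write $u=n/p$.

**Lower bound.** Run a tester of length at most $L$ on a uniformly random $S$. Let $X_i=\mathbb 1\{i\in S\}$, and let $J$ be an independent uniform element of $[u]$. Then $X_J\sim\mathrm{Bern}(p)$, and the laws of $Y_J$ given $X_J=1$ and given $X_J=0$ form a feasible pair. Hence $H(X_J\mid Y_J)\le h(p)-pR(p)$. Since conditioning reduces entropy,
$$H(S\mid Y_1,\dots,Y_u)\le\sum_iH(X_i\mid Y_i)\le uH(X_J\mid Y_J)\le uh(p)-nR(p).$$

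The scores are determined by $W$ and by coins independent of $S$, and $W$ takes fewer than $2^{L+1}$ values. Therefore
$$(L+1)\ln2\ge I(S;Y_1,\dots,Y_u)\ge\ln\binom un-uh(p)+nR(p)\ge nR(p)-\ln(u+1).$$
The last step holds because $\binom un e^{-uh(p)}$ is the largest of the $u+1$ point probabilities of $\mathrm{Binom}(u,p)$.

**Upper bound.** Fix $\rho>R(p)$ and a feasible pair with $F_p<\rho$. Mix it with a small amount of the error-free pair $(\delta_1,\delta_0)$. Both error constraints become strict, and $F_p<\rho$ still holds because $F_p$ is finite and convex.

Let $Q=\bar\mu^{\otimes u}$. Let $P_S$ be the product law on $[0,1]^u$ with factors $\mu_1$ on $S$ and $\mu_0$ elsewhere. Define $G_S$ to be the set of score vectors that satisfy (1) and $\ln(dP_S/dQ)\le n\rho$.

Under $P_S$, this logarithm is a sum of $n$ i.i.d. terms of mean $D(\mu_1\|\bar\mu)$ and $u-n$ i.i.d. terms of mean $D(\mu_0\|\bar\mu)$. The terms are integrable because the densities $d\mu_i/d\bar\mu$ are bounded, and their total mean is $nF_p$. Apply the weak law of large numbers to these two sums and to the two sums in (1). It gives $P_S(G_S)\ge\frac12$ for large $n$, and by symmetry this probability does not depend on $S$. Consequently
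$$Q(G_S)\ge e^{-n\rho}P_S(G_S)\ge\tfrac12e^{-n\rho}.$$

Draw $\lceil2ue^{n\rho}\rceil$ independent vectors from $Q$. They all miss a given $G_S$ with probability at most $e^{-u}$. There are at most $2^u$ sets $S$, so some list of this length meets every $G_S$. Fix such a list. The tester stores the index of a vector in $G_S$ and answers query $i$ with its $i$-th coordinate. It satisfies (1) and uses $n\rho/\ln2+O(\log u)$ bits. Now let $\rho\downarrow R(p)$. ∎

### 3.2 A bounded test function

For the rest of this section, assume the hypotheses of Theorem 3.1, and write $\kappa=D(\mu_1^*\|\mu_0^*)$.

**Lemma 3.3.** *We have $\kappa<\infty$, and there are $M<\infty$ and a Borel function $r:[0,1]\to[0,M]$ such that:*

1. *every feasible pair satisfies $\mu_1(\ln r)\ge\kappa$ and $\mu_0(r)\le1$;*
2. *$r$ is a density of $\mu_1^*$ with respect to $\mu_0^*$;*
3. *$r$ is upper semi-continuous, or takes only the values $0$ and $M$.*

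*Proof.* For $s\ge0$, let
$$V(s)=\inf\{D(\nu\|\mu_0):\ \nu(d^K)\le s,\ \mu_0(d^N)\le\varepsilon_N\}.$$
This function is nonnegative, non-increasing and convex. It is finite at $d^K(x_0)<\varepsilon_K$: take $\nu=\delta_{x_0}$ and $\mu_0=(1-\eta)\delta_0+\eta\delta_{x_0}$ for a small $\eta>0$. So $V$ is finite near $\varepsilon_K$, and has a supporting line at the point $(\varepsilon_K,\kappa)$. That is, for some $\alpha\ge0$,
$$V(s)\ge\kappa+\alpha(\varepsilon_K-s)\quad\text{for all }s\ge0.$$

Set $M=e^{\kappa+\alpha\varepsilon_K}$. Define $r=Me^{-\alpha d^K}$ where $d^K$ is finite, and $r=0$ elsewhere. The two alternatives of item 3 are the cases $\alpha>0$ and $\alpha=0$.

Whenever $\nu(d^K)<\infty$ and $\mu_0(d^N)\le\varepsilon_N$, we have
$$\nu(\ln r)=\kappa+\alpha\big(\varepsilon_K-\nu(d^K)\big)\le D(\nu\|\mu_0).\tag{3}$$
The equality gives the first half of item 1. For the second half, let $r_m=r\,\mathbb 1\{d^K\le m\}$ and $Z_m=\mu_0(r_m)$. If $Z_m>0$, take $d\nu=(r_m/Z_m)\,d\mu_0$. Then $D(\nu\|\mu_0)=\nu(\ln r)-\ln Z_m$, so (3) forces $Z_m\le1$. Letting $m\to\infty$ gives $\mu_0(r)\le1$.

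Finally, Lemma 2.3(a) and item 1 give
$$\kappa\ge\mu_1^*(\ln r)+1-\mu_0^*(r)\ge\kappa .$$
The equality case of Lemma 2.3(a) yields item 2. ∎

### 3.3 Combining the results

*Proof of Theorem 3.1.* Write $\chi_*^2=\chi^2(\mu_1^*\|\mu_0^*)=\mu_0^*(r^2)-1$, which is finite. By Lemma 3.2, it suffices to prove that $R(p)=\kappa-\frac p2\chi_*^2+o(p)$.

**Upper bound.** For the pair $(\mu_1^*,\mu_0^*)$, the mixture $\bar\mu$ has density $1+p(r-1)\le1+pM$ with respect to $\mu_0^*$. Identity (2) with $Q=\mu_0^*$, followed by Lemma 2.3(b), gives
$$R(p)\le\kappa-\frac1pD(\bar\mu\|\mu_0^*)\le\kappa-\frac{p\,\chi_*^2}{2(1+pM)}.\tag{4}$$

**Lower bound.** Take any feasible pair. By Lemma 2.3(a) and item 1 of Lemma 3.3,
$$D(\mu_1\|\bar\mu)\ge\kappa+1-\bar\mu(r)\ge\kappa+p-p\,\mu_1(r).\tag{5}$$
Let $t=d\mu_1/d\bar\mu$. Then $d\mu_0/d\bar\mu=1-\frac p{1-p}(t-1)\le\frac1{1-p}$. By Lemma 2.3(b) and the inequality $t^2\ge2tr-r^2$,
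$$\frac{1-p}pD(\mu_0\|\bar\mu)\ge\frac p2\big(\bar\mu(t^2)-1\big)\ge p\,\mu_1(r)-\frac p2\big(\bar\mu(r^2)+1\big).$$
When we add this to (5), the terms $p\,\mu_1(r)$ cancel:
$$F_p(\mu_1,\mu_0)\ge\kappa-\frac p2\big(\bar\mu(r^2)-1\big).\tag{6}$$

**Passing to the limit.** For each $p$, choose a feasible pair $(\mu_1^p,\mu_0^p)$ with $F_p\le R(p)+p^2$, and let $\bar\mu^p$ be its mixture. Any weak limit point $(\nu_1,\nu_0)$ of these pairs as $p\to0$ is feasible, by the portmanteau theorem. Along the corresponding sequence $\bar\mu^p\to\nu_0$, so (4) gives
$$D(\nu_1\|\nu_0)\le\liminf D(\mu_1^p\|\bar\mu^p)\le\liminf\big(R(p)+p^2\big)\le\kappa.$$
Uniqueness forces $\nu_0=\mu_0^*$. By compactness, $\bar\mu^p\to\mu_0^*$ as $p\to0$.

It follows that
$$\limsup_{p\to0}\bar\mu^p(r^2)\le\mu_0^*(r^2)=1+\chi_*^2 .$$
Indeed, if $r$ is upper semi-continuous, this is the portmanteau theorem for $-r^2$. Otherwise $r^2=Mr$, so $\bar\mu^p(r^2)\le M(1+pM)$ while $\mu_0^*(r^2)=M$.

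Now (6) gives $R(p)\ge\kappa-\frac p2\chi_*^2-o(p)$, which matches (4). ∎

## 4 Infinite-Valued Error Metrics

The proof is complete. This section explains why $(*)$ appears once arbitrary infinite-valued metrics are admitted. Let
$$\varepsilon_0=\inf\{d^K(x):d^N(x)<\infty\},$$
so that $(*)$ says $\varepsilon_K>\varepsilon_0$.

If $\varepsilon_K<\varepsilon_0$, the uniqueness hypothesis fails, and there is nothing to prove. To see this, note that a feasible $\mu_0$ is concentrated on $\{d^N<\infty\}$, while a feasible $\mu_1$ cannot be. All feasible pairs therefore have infinite divergence. There are many such pairs, since $c\ne1$ and $((1-\eta)\delta_1+\eta\delta_c,\delta_0)$ is feasible for all small $\eta$.

Only $\varepsilon_K=\varepsilon_0$ remains, and there the expansion can be false.

**Proposition 4.1.** *There are error metrics for which, at $\varepsilon_K=\varepsilon_N=\frac12$, the KL minimizer is unique and has $\mathrm{KL}=\chi^2=1$, but for every rational $p\in(0,1)$,*
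$$\lim_{n\to\infty}\frac1nL\big(n,n/p,\tfrac12,\tfrac12\big)\le1-\frac{\sqrt p}{4e\ln2}.$$

*Proof.* Let both metrics be infinite outside $\{0,\frac12,1\}$, with the following values on that set.

| $x$ | $0$ | $1/2$ | $1$ |
|---|---|---|---|
| $d^K(x)$ | $3/4$ | $1/2$ | $0$ |
| $d^N(x)$ | $0$ | $1$ | $\infty$ |

A feasible $\mu_0$ is concentrated on $\{0,\frac12\}$ and has mass at most $\frac12$ at $\frac12$. Finite divergence and the key constraint then force $\mu_1=\delta_{1/2}$. The unique minimizer is thus $\mu_1^*=\delta_{1/2}$ and $\mu_0^*=\frac12(\delta_0+\delta_{1/2})$, with $\mathrm{KL}=\chi^2=1$.

Put $\eta=\sqrt p/(4e)$ and $\mu_1=2\eta\delta_0+(1-3\eta)\delta_{1/2}+\eta\delta_1$. The pair $(\mu_1,\mu_0^*)$ is feasible. Apply (2) with $Q=(1-p\eta)\mu_0^*+p\eta\delta_1$ and drop its last term:
$$\begin{aligned}
R(p)&\le2\eta\ln(4\eta)+(1-3\eta)\ln(2-6\eta)+\eta\ln\frac1p-\frac{1-p\eta}{p}\ln(1-p\eta)\\
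&\le\ln2+\eta\ln\frac{16\eta^2}p+\eta\\
&=\ln2-\eta .
\end{aligned}$$
The second line uses $-(1-x)\ln(1-x)\le x$. The claim follows from Lemma 3.2, which does not require $(*)$. ∎

## References

[1] *A Rate-Distortion Theory for Membership Testing: From Filters to LLM Hallucination.* Manuscript, November 4, 2025.

[2] Patrick Billingsley. *Convergence of Probability Measures.* Wiley, second edition, 1999.

[3] Burton H. Bloom. Space/time trade-offs in hash coding with allowable errors. *Commun. ACM*, 13(7):422–426, 1970.

[4] Larry Carter, Robert W. Floyd, John Gill, George Markowsky, and Mark N. Wegman. Exact and approximate membership testers. In *STOC*, pages 59–65, 1978.

[5] Thomas M. Cover and Joy A. Thomas. *Elements of Information Theory.* Wiley, second edition, 2006.

[6] Imre Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 3(1):146–158, 1975.

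[7] Paul Dupuis and Richard S. Ellis. *A Weak Convergence Approach to the Theory of Large Deviations.* Wiley, 1997.

[8] Robert G. Gallager. *Information Theory and Reliable Communication*, Chapter 9. Wiley, 1968.

[9] Peter Grünwald, Rianne de Heide, and Wouter M. Koolen. Safe testing. arXiv:1906.07801, 2019.

[10] Anxin Guo and Jingwei Li. Hallucination is a consequence of space-optimality: A rate-distortion theorem for membership testing. In *ICML*, 2026. arXiv:2602.00906.

[11] Paul Hurley and Marcel Waldvogel. Bloom filters: One size fits all? In *LCN*, pages 183–190, 2007.

[12] Paul Milgrom and Ilya Segal. Envelope theorems for arbitrary choice sets. *Econometrica*, 70(2):583–601, 2002.

[13] Rasmus Pagh and Flemming Friche Rodler. Lossy dictionaries. In *ESA*, pages 300–311, 2001.

[14] Ashwin Ram, Martin Larsson, Johannes Ruf, and Aaditya Ramdas. Strong duality for the GROW criterion. arXiv:2606.24768, 2026.

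[15] Igal Sason and Sergio Verdú. $f$-divergence inequalities. arXiv:1508.00335, 2015.

[16] Claude E. Shannon. Coding theorems for a discrete source with a fidelity criterion. *IRE Nat. Conv. Rec.*, part 4, pages 142–163, 1959.
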